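# THE DEPTH OF A SET OF INTEGER POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth (number of convex layers) of a set of integer points with coordinates of absolute value at most $m$ is studied when the dimension $d$ may grow. Any $n$ such points are shown to have depth at most $1+2m^2\ln n$, whatever the dimension. Examples attain the order $m^2\log n$ when $\log n\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$. The greatest depth for given $d$ and $m$ is determined up to absolute constant factors, and its form changes at $d=\log m$ and at $d=m$. For at most $m^c$ points in dimension at most $m$, with $c$ fixed and $m$ large, the greatest depth is $m^{2-\Theta(1/c)}$. These results bound the cost, on integer data, of Dobkin and Reiss's reduction of depth to the extreme point problem.

## 1. Introduction

The cost of a geometric algorithm often depends on the size of the coordinates as well as on the number of points. Dobkin and Reiss [9] showed that many problems on $n$ points in $d$ dimensions are polynomially equivalent to linear programming. One of them is to find the depth of a set, the number of times that the vertices of its convex hull must be removed before nothing is left. Their reduction spends one round of extreme point tests on each layer. They allow $n/d$ rounds, a count appropriate to points in general position, and $O(n^2)$ tests.

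In this paper we ask how far these counts can be lowered when the coordinates are integers of absolute value at most $m$. Earlier work concerns the depth $L(m,d)$ of the full grid, which is the deepest such set in dimension $d$. Har-Peled and Lidický [12] proved that $L(m,2)=\Theta(m^{4/3})$. Ambrus, Hsu, Peng and Yan [1] proved a lower bound of order $m^{2d/(d+1)}$ for fixed $d$, and Yan [16] recently proved the matching upper bound. The constants in these results depend on $d$, as do those for random sets [7] and evenly distributed sets [2]. In the setting of [9], however, $d$ is part of the input. The best bounds we know for that case are those of Dillon and Varadarajan [8],
$$dm+1\le L(m,d)\le dm^2+1.$$

We obtain three results.

(1) The depth is at most $1+2m^2\ln h$ in every dimension, where $h\le n$ is the number of vertices of the hull. The factor 2 is best possible. The order $m^2\log n$ is attained whenever $\log n\ge m^\varepsilon$, for any fixed $\varepsilon>0$.

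(2) The order of $L(m,d)$ is determined for all $m$ and $d$, with absolute constants. The fixed-dimension formula holds exactly as long as $d=O(\log m)$, and the upper bound of [8] has the right order exactly when $d\ge m^{\Omega(1)}$. A third formula holds in between.

(3) For fixed $c$ and large $m$, the greatest depth of at most $m^c$ points in dimension at most $m$ is $m^{2-\Theta(1/c)}$.

Our tools come from several sources. The lower bounds treat peeling as a balancing game, in the manner of Spencer [15] and of Calder and Smart [5]. The bound in (1) uses the exponential potential of on-line prediction [6]. Its sharpness rests on random vertices of the cube, as studied by Dyer, Füredi and McDiarmid [10]. For (2) we replace the spheres used in [8] by intersections of balls, chosen by the sign-flipping device of Bang [3]. This overcomes an obstacle that also occurs in Elkin's work [11], namely points nearly orthogonal to a short integer vector. For (3) we prove an isolation lemma, of the kind found in [4, 13], which is stronger for sets with few points.

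## 2. Definitions

We write $\mathbf E^d$ for Euclidean space, $(x,y)$ for the dot product and $|x|$ for length. The symbol $\log$ denotes the logarithm to base 2. Constants are absolute unless a subscript shows otherwise. The *vertices* of a finite set are those of its convex hull.

**Definition 1.** For a finite set $X\subset\mathbf E^d$, let $X_1=X$, and let $X_{t+1}$ be $X_t$ without its vertices. The *depth of a point* $x\in X$ is the largest $t$ with $x\in X_t$. The *depth of $X$* is the largest depth of its points.

**Definition 2.** Let $G(m,d)=\{-m,\dots,m\}^d$, and let $L(m,d)$ be its depth. A nonempty set is *$m$-bounded* if it is contained in $G(m,d)$ for some $d$.

We assume $m\ge2$, except when using the grid $G(1,d)$ as an example. General position is never assumed. The following lemma collects the elementary facts we need; its first part is well known [7].

**Lemma 1.** *Let $Y\subseteq X$ be finite sets.*

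(1) *$Y_t\subseteq X_t$ for all $t$.*

(2) *If $x\in X$ is a convex combination of points of $X_t\setminus\{x\}$, then $x\in X_{t+1}$.*

(3) *If the vertices of $Y$ lie in $X_t$, then $Y_s\subseteq X_{s+t-1}$ for all $s$.*

(4) *Let $\Phi$ be a real function on $X$, and let $\Delta>0$. Suppose that whenever $\Phi(x)<K$ there is a $u\ne0$ such that both points $x\pm u$ lie in $X$ and satisfy $\Phi(x\pm u)\le\Phi(x)+\Delta$. Then every $x\in X$ has depth at least $1+(K-\Phi(x))/\Delta$.*

**Proof.** A vertex of a set is a vertex of every subset containing it, which gives (1) by induction. In (2), $x$ is a vertex of none of $X_1,\dots,X_t$. In (3), we have $Y\subseteq X_t$ by (2), and (1) applies. For (4), induction on $t\ge0$, using (2), shows that $\Phi(x)<K-(t-1)\Delta$ implies $x\in X_{t+1}$. ∎

For example, take $\Phi(x)=|x|^2$, $K=d$ and $\Delta=1$. Then a point of $G(1,d)$ with $j$ zero coordinates has depth at least $j+1$.

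## 3. Sets in arbitrary dimension

Let $X$ be $m$-bounded, let $P$ be its set of vertices, and put $h=|P|$. Define
$$H(y)=\ln\Big(\frac1h\sum_{p\in P}e^{(y,p)}\Big),\qquad F(x)=\sup_y\,[(y,x)-H(y)],\qquad V_t=\max_{x\in X_t}F(x).$$
For $x\in X$ we have $(y,x)\le\max_{p\in P}(y,p)\le H(y)+\ln h$. Also $H(0)=0$. Hence
$$0\le V_t\le\ln h\qquad\text{whenever }X_t\ne\emptyset.\tag{3.1}$$
The gradient and Hessian of $H$ at $y$ are the mean $\mu(y)$ and covariance matrix $\Sigma(y)$ of the distribution on $P$ with weights proportional to $e^{(y,p)}$. In particular, $\Sigma_{ii}(y)\le m^2$.

**Lemma 2.** *The depth of $X$ is at most $1+2m^2\ln h$.*

**Proof.** For a coordinate vector $e_i$, Taylor's theorem gives
$$H(y+\eta e_i)\le H(y)+\eta\mu_i(y)+\eta^2m^2/2.$$
Taking $\eta=(z_i-\mu_i(y))/m^2$, we obtain, for all $y$, $z$ and $i$,
$$F(z)\ge (y,z)-H(y)+\frac{(z_i-\mu_i(y))^2}{2m^2}.\tag{3.2}$$

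Suppose that $X_{t+1}\ne\emptyset$, and let $0<\theta<1$. Choose $x\in X_{t+1}$ and $y$ with
$$(y,x)-H(y)\ge V_{t+1}-\frac{\theta^2}{2m^2}.$$
By (3.2), $|x_i-\mu_i(y)|\le\theta$ for every $i$.

Since $x$ is not a vertex of $X_t$, some $z\in X_t\setminus\{x\}$ has $(y,z)\ge(y,x)$. The integer points $z$ and $x$ differ by at least 1 in some coordinate $i$, so $|z_i-\mu_i(y)|\ge1-\theta$. By (3.2) again,
$$V_t\ge V_{t+1}+\frac{(1-\theta)^2-\theta^2}{2m^2}.$$
Letting $\theta\to0$ gives $V_t\ge V_{t+1}+1/(2m^2)$. The lemma follows from (3.1). ∎

**Lemma 3.** *As $m\to\infty$, there are $m$-bounded sets of depth greater than $m^3$ with $\ln h\le(\frac12+o(1))m$.*

**Proof.** Put $d=m^3$. We find a small set $P\subseteq\{-m,m\}^d$ whose hull contains $\{-1,1\}^d$. The set $P\cup G(1,d)$ then has vertex set $P$ and depth at least $d+1$.

Fix $v\in\{-1,1\}^d$, and let $\nu$ be the product distribution on $\{-m,m\}^d$ with mean $v$. Under $\nu$, each variable $(p_i-v_i)/m$ has variance at least $3/4$ and absolute value at most $3/2$. Its fourth moment is thus at most three times its squared variance. By independence, the same holds for $\xi=(a,p-v)$, for any $a\ne0$. Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2/3)^{1/2}$. Since $\xi$ has mean zero, the Cauchy–Schwarz inequality gives $\Pr[\xi>0]\ge1/12$. Every closed halfspace containing $v$ therefore has $\nu$-measure at least $1/12$.

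The logarithm of the density of $\nu$ with respect to the uniform distribution is $\sum_i\ln(1+v_ip_i/m^2)$. Under $\nu$ it has variance at most $4d/m^2$ and mean $dI$, where
$$I=\tfrac12\big(1+\tfrac1m\big)\ln\big(1+\tfrac1m\big)+\tfrac12\big(1-\tfrac1m\big)\ln\big(1-\tfrac1m\big)=\frac1{2m^2}+O(m^{-4}).$$
By Chebyshev's inequality it exceeds $dI+10\sqrt d/m$ with probability at most $1/25$. Hence every closed halfspace containing $v$ has uniform measure at least
$$q=\tfrac1{24}\exp(-dI-10\sqrt d/m).$$

Halfspaces have VC-dimension $d+1$, so they cut at most $2^{(d+1)^2}$ different subsets from $\{-m,m\}^d$. With positive probability, a uniform sample $P$ of $\lceil(d+1)^2/q\rceil$ points meets all those subsets that have measure at least $q$. Then no $v\in\{-1,1\}^d$ can be separated from $P$. Finally, $\ln|P|\le m/2+O(\sqrt m)$. ∎

## 4. Grids

For $d\ge\log m$, put
$$\kappa=\kappa(m,d)=1+\frac{\log m}{\log(2d/\log m)}.$$
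We begin with the lower bounds.

**Lemma 4.** (1) *For all $m$ and $d$, $L(m,d)\ge m^{2d/(d+1)}/150$.*

(2) *If $d\ge256\log m$, every $x\in G(m,d)$ has depth at least $1+(dm^2/8-|x|^2)/(18\kappa)$.*

**Proof.** (1) Let $\rho=2e\,m^{-d/(d+1)}$. If $\rho>1/2$, the claimed bound is less than 1, so assume $\rho\le1/2$. On $G(m-1,d)$ define
$$\Phi(x)=-\sum_i\ln(1-x_i^2/m^2).$$
Suppose that $\Phi(x)<d$, and put $w_i=m-|x_i|$. Since $1-x_i^2/m^2\le2w_i/m$, we have $\prod_iw_i\ge(m/2e)^d$. Consider the symmetric convex body
$$B=\{u:\ |u_i|\le\rho w_i\text{ for all }i,\quad |(\nabla\Phi(x),u)|\le\rho^2d\}.$$

Because $|\partial_i\Phi(x)|\le1/w_i$, the linear form $(\nabla\Phi(x),u)$ has absolute value at most $\rho d$ on the box $|u_i|\le\rho w_i$. A nonzero linear form of a uniform point of this box has an even, unimodal density. So $B$ contains at least a fraction $\rho$ of the box, and
$$\operatorname{vol}B\ge\rho(2\rho)^d(m/2e)^d\ge2^d.$$
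By Minkowski's convex body theorem, $B$ contains an integer vector $u\ne0$.

Along the segment from $x-u$ to $x+u$, coordinate $i$ stays at least $w_i/2$ away from $\pm m$. Thus $x\pm u\in G(m-1,d)$, and $\partial_i^2\Phi\le8/w_i^2$ on the segment. It follows that $\Phi(x\pm u)\le\Phi(x)+5\rho^2d$. By Lemma 1(4), the origin has depth at least $1/(5\rho^2)$, which is enough.

(2) Let $q=d/\log m\ge256$ and $k=\lceil8\log m/\log q\rceil$. Then $k\le2\log m$ and $k\le9\kappa$. Moreover,
$$\binom{\lceil d/2\rceil}{k}\ge\Big(\frac d{2k}\Big)^k\ge\Big(\frac q4\Big)^k\ge q^{k/4}q^{k/4}\ge4^km^2>km+1.$$
If $|x|^2<dm^2/8$, at least $\lceil d/2\rceil$ coordinates of $x$ have absolute value at most $m/2$. A sum of $k$ of these coordinates takes one of at most $km+1$ values, so two different $k$-subsets have the same sum.

Let $u$ be the difference of their indicator vectors. Then $u\ne0$, $(u,x)=0$ and $x\pm u\in G(m,d)$. Also $|x\pm u|^2\le|x|^2+2k$. Apply Lemma 1(4) with $\Phi(x)=|x|^2$ and $\Delta=18\kappa$. ∎

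The upper bound of [8] uses the fact that the largest value of $|x|^2$ falls by at least 1 in each round. We construct a nearby function whose largest value falls faster.

**Lemma 5.** *Let $r>0$, let $U$ be the set of integer vectors $u$ with $0<|u|<r$, and put $\rho=\sum_{u\in U}r^2/(2|u|)$. Any set $X$ of integer points of length at most $R$ has depth at most $1+(R+\rho)^2/r^2$.*

**Proof.** Put $\theta_u=r^2/(2|u|^2)$ and define
$$\Psi(x)=\max_{\sigma\in\{-1,1\}^U}\Big|x+\sum_{u\in U}\sigma_u\theta_uu\Big|^2.$$
Then $0\le\Psi\le(R+\rho)^2$ on $X$. Given $x$, let $y=x+\sum\sigma_u\theta_uu$ attain the maximum. Changing one sign cannot increase the length, so $|y-2\sigma_u\theta_uu|^2\le|y|^2$. This gives
$$|(y,u)|\ge\theta_u|u|^2=r^2/2\qquad(u\in U).\tag{4.1}$$

Let $M$ be the maximum of $\Psi$ on $X_t$, and suppose that $x\in X_t$ has $\Psi(x)>M-r^2$. For any other point $x+u\in X_t$, we have $M\ge\Psi(x+u)\ge|y+u|^2$, and hence
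$$2(y,u)+|u|^2<r^2.$$
If $(y,u)\ge0$, then $u\in U$ and $(y,u)<r^2/2$, contrary to (4.1). Thus $x$ is the unique maximizer of $(y,\cdot)$ on $X_t$, and so is a vertex. The maximum of $\Psi$ therefore falls by at least $r^2$ in every round. ∎

**Lemma 6.** (1) *If $d\ge\log m$, then $L(m,d)=O(dm^2/\kappa)$.*

(2) *If $d\le\log m$, then $L(m,d)=O(m^{2d/(d+1)})$.*

**Proof.** By Lemma 5 with $R=m\sqrt d$, any choice of $r$ for which $\rho\le m$ gives
$$L(m,d)\le1+4dm^2/r^2.\tag{4.2}$$

(1) Put $\lambda=\log(2d/\log m)\ge1$ and $k=\lfloor\log m/(16\lambda)\rfloor$. Take $r^2=k+1$, so that $r^2\ge\kappa/17$. If $k=0$, then $U$ is empty and $\rho=0$.

Otherwise $1\le k\le d$, and each $u\in U$ is a sum of $k$ vectors from $\{0,\pm e_1,\dots,\pm e_d\}$. Hence
$$\rho\le2^k\binom{2d+k}{k}\le(6ed/k)^k.$$
The last expression increases with $k$ for $k\le d$, so
$$\log\rho\le\frac{\log m}{16\lambda}\log(48e\lambda2^\lambda)\le\log m.$$
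Now (4.2) applies. Its term 1 is absorbed because $\kappa\le2d$.

(2) Since $L(m,1)=m+1$, assume $d\ge2$. Put $s=m^{1/(d+1)}$, so that the required bound is $O(m^2/s^2)$. If $s<14$, Lemma 1(1) and part (1) give $L(m,d)\le L(m,\lceil\log m\rceil)=O(m^2)$, which is enough.

Otherwise choose $a=2^J$, with $J\ge0$ an integer, so that $s/28<a\le s/14$. Take $r=a\sqrt d$. A ball of radius $j\sqrt d$ has volume at most $(j\sqrt{2\pi e})^d$. Placing a unit cube around each integer point shows that, for $j\ge1$, at most
$$\big((j+\tfrac12)\sqrt{2\pi e}\big)^d\le(7j)^d$$
integer vectors have length at most $j\sqrt d$. Group the vectors of $U$ according to the least $i\ge0$ with $|u|\le2^i\sqrt d$. Then
$$\sum_{u\in U}\frac1{|u|}\le2\cdot7^d\sum_{i=0}^J2^{i(d-1)}\le4\cdot7^da^{d-1}.$$
Therefore $\rho\le2d\,7^da^{d+1}\le(14a)^{d+1}\le m$, and (4.2) completes the proof. ∎

## 5. Sets with few points

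The grid has $n=(2m+1)^d$ points, so even a depth of $dm^2$ falls short of $m^2\log n$ by a factor of order $\log m$. To recover this factor we let only one block of coordinates at a time range over a full grid.

**Lemma 7.** *Let $m\ge4$, and suppose that $b=\lfloor\log n/(8\log m)\rfloor$ is at least $256\log m$. There is an $m$-bounded set of at most $n$ points, at least half of which have depth $\Omega(m^2\log n/\kappa(m,b))$.*

**Proof.** Put $q=1+\lfloor\log n/(4b)\rfloor$. In dimension $bq$ define
$$B_j=\{-m,m\}^{b(j-1)}\times G(m,b)\times\{-1,0,1\}^{b(q-j)}\qquad(1\le j\le q),$$
$$A_j=\{-m,m\}^{bj}\times\{-1,0,1\}^{b(q-j)}\qquad(0\le j\le q).$$
Let $X=B_1\cup\dots\cup B_q$. Since $|B_{j+1}|=(2/3)^b|B_j|$, we have
$$|X|\le2|B_1|=2(2m+1)^b3^{b(q-1)}\le2n^{1/4}n^{1/2}\le n.$$

By Lemma 4(2), every point of $\{-1,0,1\}^b$ has depth at least $1+T$ in $G(m,b)$, where $T=\lceil bm^2/(288\kappa(m,b))\rceil$.

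Take $x\in A_{j-1}$, and let its $j$th block vary over $G(m,b)$. This gives a copy of $G(m,b)$ inside $B_j$ whose vertices lie in $A_j$. By Lemma 1(3), $A_j\subseteq X_t$ implies $A_{j-1}\subseteq X_{t+T}$. Starting from $A_q\subseteq X_1$, we find that every point of $A_1$ has depth greater than $(q-1)T$. The same holds for $B_1$, which lies in the hull of $A_1$. Finally, $b(q-1)\ge\frac18\log n$. ∎

These examples have superpolynomial size in $m$. We next show that this is unavoidable when $d\le m$. The main step says that a random linear objective has a clear winner on a small set of lattice points.

**Lemma 8.** *Fix $k\ge1$, and let $R$ be sufficiently large in terms of $k$ alone. Put*
$$\varepsilon=1/(250k),\qquad\delta=R^{-1+\varepsilon},\qquad\tau=R^{-1/2}.$$
*Let $\Lambda\subset\mathbf E^d$ be a lattice whose nonzero vectors have length at least 1. Let $S\subset\Lambda$ be a nonempty set of at most $R^k$ points, each of length at most $R$. Let $y=w+g+\tau g'$, where $w$ is any fixed vector and $g,g'$ are independent standard Gaussian vectors. Given $g$ and $g'$, draw $z,z'$ independently from $S$ with probabilities proportional to $e^{(y,\cdot)/\delta}$. Then $\Pr[z=z']\ge1/2$.*

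**Proof.** All asymptotic estimates in this proof refer to $R\to\infty$ and depend only on $k$. Put
$$\varphi(y)=\delta\ln\sum_{p\in S}e^{(y,p)/\delta},\qquad\psi(g)=\mathbb E_{g'}\varphi(w+g+\tau g'),\qquad A=\nabla^2\psi(g).$$
Given $y$, the point $z$ has mean $\nabla\varphi(y)$ and covariance $\delta\nabla^2\varphi(y)$. Hence the difference $u=z-z'$ satisfies
$$\mathbb E[uu^{\mathsf T}\mid g]=2\delta A.\tag{5.1}$$
We proceed in four steps.

(1) *The trace of $A$.* The point $\nabla\psi(g)$ lies in the hull of $S$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}A=\mathbb E(g,\nabla\psi(g))\le\mathbb E\max_{p\in S}(g,p)\le W,\qquad\text{where }W=R\sqrt{2k\ln R}.$$
By (5.1), $\mathbb E|u|^2\le R^{\varepsilon+o(1)}$. Thus $|u|\le R^\varepsilon$ with probability $1-o(1)$.

(2) *The variation of $z$ given $g$.* We use Pisier's inequality [14]: if $f:\mathbf E^d\to\mathbf E^d$ is smooth with bounded derivative, and $g',g''$ are independent standard Gaussian vectors, then
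$$\mathbb E|f(g')-\mathbb Ef(g')|\le\tfrac\pi2\,\mathbb E|Df(g')g''|.$$
Apply it to $f(g')=\nabla\varphi(w+g+\tau g')$ and average over $g$. A positive semidefinite matrix $M$ satisfies $\mathbb E|Mg''|\le\operatorname{tr}M$, so
$$\mathbb E|\nabla\varphi(y)-\nabla\psi(g)|\le\tfrac\pi2\tau W.$$
The length inside this expectation is at most $2R$. The vector $\zeta=z-\nabla\psi(g)$ therefore satisfies
$$\mathbb E[\zeta\mid g]=0,\qquad\mathbb E|\zeta|^2\le\delta W+\pi R\tau W=R^{3/2+o(1)}.$$

(3) *The eigenvalues of $A$.* Put $\sigma=R^{-4/5}$, and write $\operatorname{Ent}$ for differential entropy. Since $\psi$ is smooth and convex, $g\mapsto g+\sigma\nabla\psi(g)$ is a diffeomorphism. By a change of variables,
$$\operatorname{Ent}(g+\sigma\nabla\psi(g))=\operatorname{Ent}(g)+\mathbb E\ln\det(I+\sigma A).$$
On the other hand, $g+\sigma\nabla\psi(g)=(g-\sigma\zeta)+\sigma z$. Conditioning on $z$ never increases entropy, and lowers it by at most $\ln|S|$. Hence the left side is at most $\operatorname{Ent}(g-\sigma\zeta)+k\ln R$. Comparison with the standard Gaussian density gives
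$$\operatorname{Ent}(g-\sigma\zeta)\le\tfrac d2\ln(2\pi)+\tfrac12\mathbb E|g-\sigma\zeta|^2=\operatorname{Ent}(g)+\tfrac12\sigma^2\mathbb E|\zeta|^2.$$
By step (2), it follows that $\mathbb E\ln\det(I+\sigma A)\le k\ln R+o(1)$.

Call $g$ *good* if $\ln\det(I+\sigma A)\le10k\ln R$. By Markov's inequality, $g$ is good with probability at least $0.9-o(1)$.

For good $g$, let $E$ be the span of the eigenvectors of $A$ with eigenvalues greater than $R^{0.9}$. Each such eigenvalue contributes at least $0.1\ln R$ to the logarithm of the determinant, so $\dim E\le100k$. By concavity, every other eigenvalue $a$ satisfies
$$a\le R^{0.9}\,\frac{\ln(1+\sigma a)}{\ln(1+R^{0.1})}.$$
These eigenvalues therefore sum to at most $100kR^{0.9}$. By (5.1),
$$\mathbb E[\operatorname{dist}(u,E)^2\mid g]\le200k\,\delta R^{0.9}=o(1).$$
So, given a good $g$, the vector $u$ is within $1/4$ of $E$ with probability $1-o(1)$.

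(4) *Near ties.* Fix a good $g$. Let $U$ consist of the nonzero vectors of $\Lambda$ that have length at most $R^\varepsilon$ and lie within $1/4$ of $E$. Their projections on $E$ are at least $1/2$ apart, so
$$|U|\le(1+4R^\varepsilon)^{100k}=O_k(R^{0.4}).$$
The set $U$ does not depend on $g'$. For each $v\in U$, the variable $(y,v)$ is conditionally Gaussian with standard deviation at least $\tau$. Thus the probability that some $v\in U$ has $|(y,v)|\le2k\delta\ln R$ is
$$O_k\big(|U|\,\delta\tau^{-1}\ln R\big)=o(1).$$
However, the points of $S$ whose objective value is more than $2k\delta\ln R$ below the maximum have total probability at most $R^{-k}$. So $|(y,u)|\le2k\delta\ln R$ with probability $1-o(1)$.

Hence $u\in U$ with probability $o(1)$. Together with steps (1) and (3), this gives $\Pr[u\ne0]\le0.1+o(1)$. ∎

**Lemma 9.** *Fix $c\ge1$. If $d\le m$, any set $X\subseteq G(m,d)$ of at most $m^c$ points has depth $O_c(m^{2-1/(1000c)}\log^2m)$.*

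**Proof.** We may assume that $m$ is large in terms of $c$. We use the notation of Section 3, and put $\beta=m^{-3/2}/3$ and $\gamma=2m^2\beta^2=2/(9m)$. By (3.1), the decreasing sequence $V_t$ is covered by $O_c(m\log m)$ intervals of length $\gamma$. It is therefore enough to prove that
$$t-s=O_c(m^{1-1/(1000c)}\log m)\tag{5.2}$$
whenever $s<t$, $X_t\ne\emptyset$ and $V_s\le V_t+\gamma$.

Choose $x\in X_t$ and $y_0$ with $(y_0,x)-H(y_0)\ge V_t-\gamma$. Put
$$\mu=\mu(y_0),\qquad Q=\frac{\Sigma(y_0)+m^2I}{2m^2},\qquad\|v\|=(v^{\mathsf T}Q^{-1}v)^{1/2}.$$
Since $Q_{ii}\le1$, we have $|v_i|\le\|v\|$ for every $i$. Nonzero integer vectors thus have norm at least 1.

Suppose that $a^{\mathsf T}Qa\le\beta^2$. Then $|a|^2\le2\beta^2$, and because $d\le m$,
$$\sum_i|a_i|\le\beta\sqrt{2d}\le\frac1{2m}.$$
Thus $|(a,p-\mu)|\le1$ for $p\in P$. The inequality $e^\xi\le1+\xi+\xi^2$, valid for $|\xi|\le1$, now gives
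$$H(y_0+a)\le H(y_0)+(a,\mu)+\gamma.$$
Maximizing $(a,z-\mu)$ over these $a$, we obtain
$$F(z)\ge(y_0,z)-H(y_0)+\beta\|z-\mu\|-\gamma.$$
For $z\in X_s$ we have $F(z)\le V_t+\gamma$, and hence $(y_0,z-x)+\beta\|z-\mu\|\le3\gamma$. In particular, $\beta\|x-\mu\|\le3\gamma$. By the triangle inequality,
$$(y_0/\beta,\,z-x)+\|z-x\|\le6\gamma/\beta=4\sqrt m\qquad(z\in X_s).$$

Apply the affine map $z\mapsto Q^{-1/2}(z-x)$, which preserves layers, and keep the same names for the sets. They now lie in a lattice of minimum distance at least 1, and $0\in X_t$. Putting $R=8\sqrt m$, we have for some vector $w_0$
$$(w_0,z)+|z|\le R/2\qquad(z\in X_s).\tag{5.3}$$

For $s\le j\le t$, let $S_j=\{z\in X_j:|z|\le R\}$. Apply Lemma 8 to each $S_j$, with $k=2c$ and $w=(\ln m)w_0$, and let $\varphi_j$ be the corresponding function $\varphi$.

By (5.3), a point $z\in X_s$ with $|z|>R$ has $(w,z)\le-\frac12|z|\ln m$. The probability that $(y,z)\ge0$ for any such point is at most $m^c\exp(-\ln^2m/16)=o(1)$. Outside this event, since $0\in X_j$, some point of greatest weight in $S_j$ is a vertex of $X_j$.

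Let $p_j$ be the largest probability of a point of $S_j$, given $y$. Removing such a point lowers $\varphi_j(y)$ by at least $\delta p_j$. Lemma 8 gives $\mathbb Ep_j\ge\Pr[z=z']\ge1/2$. Since $\varphi_j\ge\varphi_{j+1}$ always, we conclude that
$$\mathbb E\varphi_j(y)-\mathbb E\varphi_{j+1}(y)\ge\delta/3\qquad(s\le j<t).$$

Finally, $\varphi_t\ge0$ because $0\in S_t$, while (5.3) gives
$$\mathbb E\varphi_s(y)\le\tfrac12R\ln m+2R\sqrt{c\ln m}+\delta c\ln m=O_c(R\log m).$$
Thus $t-s=O_c(R\delta^{-1}\log m)$. As $\delta=R^{-1+1/(500c)}$, this is (5.2). ∎

## 6. Main result

The preceding lemmas combine as follows.

**Theorem 1.** *Let $m\ge2$.*

(1) *An $m$-bounded set with $h$ vertices, in any dimension, has depth at most $1+2m^2\ln h$. No smaller absolute constant can replace 2.*

(2) *Fix $\varepsilon>0$. If $\log n\ge m^\varepsilon$, the greatest depth of an $m$-bounded set of at most $n$ points is $\Theta_\varepsilon(m^2\log n)$, and the same holds for the greatest average depth. Whenever $\log n\ge2^{12}\log^2m$, both quantities are $\Omega(m^2\log n/\log m)$.*

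(3) *With absolute implied constants,*
$$L(m,d)=\begin{cases}\Theta\big(m^{2d/(d+1)}\big)&\text{if }d\le\log m,\\[4pt]\Theta\Big(dm^2\,\dfrac{\log(2d/\log m)}{\log m}\Big)&\text{if }\log m\le d\le m,\\[8pt]\Theta(dm^2)&\text{if }d\ge m.\end{cases}$$

(4) *Fix an integer $c\ge2$. Among $m$-bounded sets of at most $m^c$ points in dimension at most $m$, the greatest depth is*
$$\Omega_c\big(m^{2-2/(c+1)}\big)\qquad\text{and}\qquad O_c\big(m^{2-1/(1000c)}\log^2m\big).$$

**Proof.** (1) This is Lemmas 2 and 3.

(2) The upper bound follows from (1). Suppose that $\log n\ge m^\varepsilon$ and that $m$ is large in terms of $\varepsilon$. The number $b$ of Lemma 7 then satisfies $b\ge m^{\varepsilon/2}\log m\ge256\log m$. Hence $\kappa(m,b)\le1+2/\varepsilon$, and Lemma 7 gives the lower bound.

If $\log n\ge2^{12}\log^2m$ and $m\ge4$, Lemma 7 applies with $\kappa(m,b)\le2\log m$.

In both statements only boundedly many values of $m$ remain. For these use $G(1,d)$ with $d=\lfloor\log_3n\rfloor$, whose average depth is at least $1+d/3$.

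(3) For $d\le\log m$, use Lemmas 4(1) and 6(2).

For $d\ge\log m$ we show that $L(m,d)=\Theta(dm^2/\kappa)$. The upper bound is Lemma 6(1). If $d\ge256\log m$, the lower bound is Lemma 4(2) at the origin. Otherwise $dm^2/\kappa=O(m^2)$ and $m^{2d/(d+1)}\ge m^2/4$, so Lemma 4(1) suffices.

It remains to evaluate $\kappa$. If $d\le m$, then $\log(2d/\log m)\le2\log m$, so $\kappa=\Theta(\log m/\log(2d/\log m))$. If $d\ge m$, then $2d/\log m\ge\sqrt m$, so $1\le\kappa\le3$.

(4) The upper bound is Lemma 9. For large $m$, the grid $G(\lfloor(m-1)/2\rfloor,c)$ has at most $m^c$ points and dimension at most $m$. Lemma 4(1) gives the lower bound, which for fixed $c$ is already contained in [1]. ∎

## 7. Complexity of the reduction

We return to the two problems related by reduction (9) of Dobkin and Reiss.

**Depth of a set**
*Given:* A set $X$ of $n$ points in $\mathbf E^d$.
*Find:* The number of its convex layers.

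**Extreme point**
*Given:* A finite set $Y$ and a point $p\in Y$.
*Determine:* Whether $p$ is a vertex of $Y$.

In round $t$, the reduction solves one extreme point problem for each point of $X_t$. The number of rounds is therefore the depth of $X$, and the number of tests is the sum of the depths of its points.

**Theorem 2.** *On an $m$-bounded set of $n\ge2$ points, in any dimension, this reduction uses $O(m^2\log n)$ rounds and $O(nm^2\log n)$ tests. For every $m\ge2$ there are arbitrarily large $m$-bounded sets on which both bounds are attained up to an absolute constant factor.*

**Proof.** The upper bounds follow from Theorem 1(1). For the examples, apply Theorem 1(2) with $\varepsilon=1$ and size bound $N\ge2^m$. It gives a set of $n\le N$ points with average depth $\Omega(m^2\log N)$, which is $\Omega(m^2\log n)$. As $N$ grows, the depth, and hence $n$, tends to infinity. ∎

When $m$ is polylogarithmic in $n$, the quadratic number of tests allowed in [9] thus becomes nearly linear, and the number of rounds becomes polylogarithmic. The lower bounds concern the depth itself and this particular reduction. They do not apply to every algorithm for computing depth, and the examples are not in general position.

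## 8. Conclusion

We have bounded the depth of a set of integer points in two ways. In terms of the coordinate bound and the dimension, the answer is now known up to an absolute constant. In terms of the coordinate bound and the number of points, the depth is $O(m^2\log n)$ in every dimension, and examples show that this order cannot be lowered when $\log n\ge m^\varepsilon$.

Two gaps remain for smaller sets. When $\log n$ lies between $2^{12}\log^2m$ and $m^{o(1)}$, our bounds differ by a factor of $O(\log m)$. For sets of polynomial size, we have proved that the exponent of $m$ stays below 2 only under the assumption $d\le m$, and we do not know whether that assumption can be removed.
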